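# The Sharp $\ell_p$ Stability Range of Implicit Flow Networks on Square Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit flow network predicts edge flows from conservation of mass and a learned constitutive relationship. Its error bound is independent of the size of the network, but it is stated in the 2-norm, which says little about individual edges. This paper determines exactly which other $p$-norms admit such a bound on $N\times N$ square grids with unit weights. For every differentiable, increasing flow function whose extreme slopes have ratio $\kappa\in(1,\infty)$, the error is controlled by the fixed-point residual, uniformly in $N$ and in the supplies, if and only if

$$\frac{2\sqrt\kappa}{\sqrt\kappa+1}<p<\frac{2\sqrt\kappa}{\sqrt\kappa-1}.$$

The same condition characterizes uniform Lipschitz dependence of the output on the linear electrical flow. Outside the closed interval, we construct equilibria at which both constants grow as a power of $N$. The matching upper bound transfers Astala's sharp integrability exponent from the plane to the lattice with no loss in $\kappa$.

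## 1 Introduction

Power grids and water distribution systems are limited by their most heavily loaded lines and pipes. A model of such a system should therefore keep its errors from accumulating on a few edges. A bound in the 2-norm permits this kind of accumulation, and bounds in $p$-norms with $p>2$ restrict it.

Smith, Seccamonte, Swami, and Bullo [1] introduced the *implicit flow network* (IFN), a layer that outputs the equilibrium of a nonlinear flow network. They evaluate it by iterating a map that contracts a weighted 2-norm by the factor $1-1/\kappa$, where $\kappa$ is the ratio of the slope bounds on the flow function. The error of any iterate is then at most $\kappa$ times the length of the next step, on every graph. We ask how far this guarantee extends beyond $p=2$.

On general graphs, even the linear projection used by the iteration can have a large norm when $p\ne2$ [2]. We therefore work on square grids, where this projection is uniformly bounded for all $1<p<\infty$. Any failure for these $p$ is caused by the nonlinearity. It turns out that every nonlinear differentiable flow function causes one, at an exponent that depends on $\kappa$ alone.

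### 1.1 Contributions

For unit-weight square grids, oriented along the coordinate axes, and differentiable flow functions, we provide (i) the exact set of $p$ for which the error bound and the Lipschitz constant of the layer are independent of the grid size, with the endpoints decided, and (ii) polynomial lower bounds on both constants outside the closure of this set, with an explicit exponent for $p=\infty$. We deduce (iii) that for $1<p<\infty$ outside the closure, the iteration of [1] needs $\Theta(\log N)$ steps to halve the error of a worst-case initial flow, whereas inside the set a continuation method needs $O(1)$ Laplacian solves. The positive results rest on (iv) a sharp $\ell_p$ estimate for linear grid networks with arbitrary conductances of bounded ratio.

### 1.2 Related Work

**Nonlinear Network Flows** The iteration in [1] is adapted from [3]. A recent splitting method has a faster graph-independent rate, also in a weighted 2-norm [4]. Non-Euclidean contractions have been used to certify the robustness of other implicit models [5], and synchronization tests have been stated in terms of $p$-norms of the cutset projection [6]. These are sufficient conditions, and they do not locate a threshold in $p$.

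**Elliptic Equations in the Plane** Meyers [7] showed that gradient estimates for equations with measurable coefficients extend slightly past $p=2$. The sharp planar exponent follows from Astala's theorem [8], as shown by Leonetti and Nesi [9], and the corresponding operator estimate is due to Astala, Iwaniec, and Saksman [10]. We use [8, 10] as stated in Appendix A.4. Our first construction follows the staircase laminates of [11, 12, 13], and our second uses the checkerboard singularity of [14, 15]. We add size bounds on the lattice and a realization by any single flow function shared by all edges.

**Estimates on Lattices** Discrete Meyers estimates are a standard tool for random conductance models [16, 17]. They are proved by perturbing from $p=2$ or from constant conductances, which does not identify the critical exponent. To our knowledge, the sharp lattice range has not been established before. Our proof uses compactness in the manner of Avellaneda and Lin [18] and the div-curl argument of Murat and Tartar [19].

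### 1.3 Preliminaries and Notation

For $N\ge2$, the grid $G_N=(\mathcal V,\mathcal E)$ has nodes $\{1,\dots,N\}^2$ and $m=2N(N-1)$ edges of unit weight. Each edge points in the direction of increasing coordinate. The incidence matrix $B$ has entry $1$ at the head and $-1$ at the tail of each edge. The orthogonal projections onto the cutset space $\mathrm{Img}(B^\top)$ and the cycle space $\ker(B)$ are $\Pi=B^\dagger B$ and $P=I-\Pi$. Applying either takes one Laplacian solve.

We write $[w]$ for $\mathrm{diag}(w)$, and $\|\cdot\|_p$ for both the vector norm and the induced matrix norm. Scalar functions act element-wise. For a function $\Psi$ on the plane, $\nabla^\perp\Psi=(\partial_2\Psi,-\partial_1\Psi)$. For a function $\psi$ on faces, $(\nabla^\perp\psi)_e$ is its value to the left of $e$ minus its value to the right. By planarity, $\ker(B)$ consists of the vectors $\nabla^\perp\psi$ with $\psi=0$ on the outer face.

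## 2 Stability of Implicit Flow Networks

As in [1], a *flow function* is a differentiable map $h:\mathbb R\to\mathbb R$ whose slope lies between two positive constants. We use the best such constants and set

$$d_{\min}=\inf h',\qquad d_{\max}=\sup h',\qquad \kappa=\frac{d_{\max}}{d_{\min}},\qquad K=\sqrt\kappa .$$

Given supplies $u$ that sum to zero, the output $\mathrm{FN}(u)$ is the unique $f$ such that $Bf=u$ and $f=h(B^\top x)$ for some $x$. Written in terms of the total flow, the iteration of [1] is

$$T(f)=f-d_{\min}P\,h^{-1}(f).\tag{1}$$

By [1, Theorem 2.2], $T$ contracts the 2-norm on $\{f:Bf=u\}$ by the factor $1-1/\kappa$, and its fixed point is $\mathrm{FN}(u)$.

**Definition 2.1** (Stability Constants). The *residual constant* $R_p(N)$ and the *Lipschitz constant* $L_p(N)$ of $h$ are the least numbers such that, on $G_N$,

$$\|f-\mathrm{FN}(Bf)\|_p\le R_p(N)\,\|f-T(f)\|_p\qquad\text{for all flows } f,$$

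$$\|\mathrm{FN}(u)-\mathrm{FN}(u')\|_p\le L_p(N)\,\|B^\dagger(u-u')\|_p\qquad\text{for all supplies } u,u'.$$

The first constant measures the reliability of the stopping rule in [1], and the contraction gives $R_2(N)\le\kappa$. The second compares the response of the layer with that of the linear model $u\mapsto B^\dagger u$. If $h$ is linear, both equal one for every $p$.

**Theorem 2.2** (Stability Threshold). *Consider any flow function with $\kappa>1$. Let $1\le p\le\infty$ and $\vartheta=|1-2/p|$, and let $C_p(N)$ denote either $R_p(N)$ or $L_p(N)$. The following are true as $N\to\infty$:*

1. *if $\vartheta<1/K$, then $C_p(N)$ is bounded by a constant that depends only on $\kappa$ and $p$;*

2. *if $\vartheta=1/K$, then $C_p(N)\to\infty$ and $C_p(N)=N^{o(1)}$; and*

3. *if $\vartheta>1/K$, then there is $\gamma=\gamma(\kappa,p)>0$ such that*

$$N^{\max\{\gamma,\ \vartheta-\alpha\}-o(1)}\le C_p(N)\le N^{\vartheta-1/K+o(1)},\qquad \alpha=\frac4\pi\arctan\frac1K .\tag{2}$$

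The condition $\vartheta<1/K$ is the interval in the abstract. We denote its upper endpoint by $p^*=2K/(K-1)$. The lower bounds hold for each individual $h$, so requiring $h$ to be odd or analytic does not enlarge the interval. Table 1 evaluates the theorem for flow functions that use the full slope ranges allowed in the experiments of [1].

| Slope range | $\kappa$ | Stable exponents | Growth exponent of $C_\infty(N)$ |
|---|---|---|---|
| $[0.4,\,2]$ (power) | 5 | $1.382<p<3.618$ | between $0.46$ and $0.56$ |
| $[0.2,\,20]$ (water) | 100 | $1.818<p<2.222$ | between $0.87$ and $0.90$ |

Table 1: Values from Theorem 2.2 on square grids, rounded. The 2-norm bound alone gives a growth exponent of at most $1$.

### 2.1 Evaluating the Layer in $\ell_p$

The threshold also affects the cost of the forward pass. Let $k_p(N)$ be the least $k$ such that

$$\|T^k(f)-\mathrm{FN}(Bf)\|_p\le\tfrac12\|f-\mathrm{FN}(Bf)\|_p$$

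for every initial flow $f$ on $G_N$.

**Theorem 2.3** (Forward Pass). *Consider any flow function with $\kappa>1$, and let $1<p<\infty$. The following are true, with constants that depend only on $\kappa$ and $p$:*

1. *if $\vartheta>1/K$, then $k_p(N)=\Theta(\log N)$, and if $\vartheta=1/K$, then $k_p(N)\to\infty$;*

2. *if $\vartheta<1/K$, then there is an algorithm that reduces the $\ell_p$ error of any initial flow by a factor $\epsilon\in(0,\frac12]$ using $O(\log(1/\epsilon))$ applications of $P$ and $h^{-1}$.*

## 3 Comparison with Linear Networks

Rescaling the argument of $h$ changes neither $\mathrm{FN}$ nor $T$, so we assume from now on that $d_{\min}=1/K$ and $d_{\max}=K$. For conductances $w\in[1/K,K]^{\mathcal E}$, define

$$S_w=B^\top\big(B[w]B^\top\big)^\dagger B .$$

Every $z\in\mathbb R^{\mathcal E}$ has a unique decomposition

$$z=[w]y-g,\qquad y\in\mathrm{Img}(B^\top),\quad g\in\ker(B),\tag{3}$$

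and it is given by $y=S_wz$. Since $y^\top[w]y=y^\top z$, we have $\|S_w\|_2\le K$. Since $S_w$ is symmetric, $\|S_w\|_p$ is unchanged when $p$ is replaced by its conjugate exponent.

We say that $w$ is *realized* by $h$ if $w=h'(B^\top x^0)$ for some $x^0$. These are the conductances that small perturbations of an equilibrium encounter.

**Theorem 3.1** (Linearization). *Let $1\le p\le\infty$, and let $M_p(N)$ be the supremum of $\|S_w\|_p$ over $w\in[1/K,K]^{\mathcal E}$. The following are true:*

1. *$\|g\|_p\le K(1+KM_p(N))\,\|P[w]^{-1}g\|_p$ for all such $w$ and all $g\in\ker(B)$;*

2. *$R_p(N)\le K^2(1+KM_p(N))$ and $L_p(N)\le KM_p(N)$; and*

3. *if $w$ is realized by $h$, then $\|S_w\|_p\le K\|\Pi\|_pL_p(N)$ and $\|S_w\|_p\le K(1+\|P\|_pR_p(N))$.*

The upper bounds thus reduce to a statement about linear resistor networks.

**Theorem 3.2** (Sharp Lattice Estimate). *If $K>1$ and $|1-2/p|<1/K$, then $\sup_N M_p(N)<\infty$.*

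Interpolating a lattice solution does not give a solution of a planar equation with the same $K$, because averaging flows of different signs destroys the pointwise relation between flow and potential drop. We show that the relation is recovered approximately on every block of a large fixed size. We then join the local approximations across thin strips. The resulting error is small enough to absorb, since each piece is integrable to a power slightly larger than $p$.

## 4 Unstable Equilibria

For the lower bounds, we need conductances that amplify a perturbation and are realized by the given $h$.

**Theorem 4.1** (Nested Strips). *Consider any flow function with $\kappa>1$, and let $p^*\le p<\infty$. There are conductances $w_N$ on $G_N$, realized by $h$, such that $\|S_{w_N}\|_p\to\infty$. If $p>p^*$, they can be chosen so that $\|S_{w_N}\|_p\ge N^\gamma$ for all large $N$, where $\gamma=\gamma(\kappa,p)>0$.*

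The construction alternates vertical and horizontal strips. Each generation multiplies the field by $1+t$ on a fraction $1-p^*t+O(t^2)$ of the remaining area, so the $p$th moment grows geometrically when $p>p^*$. We keep the field inside an open cone of admissible values. Transitions between strips can then be absorbed into the conductances, and successive generations need only a bounded ratio of scales.

A single junction of four regions gives an explicit exponent for large $p$.

**Theorem 4.2** (Four Quadrants). *Consider any flow function with $\kappa>1$. There are $c=c(\kappa)>0$ and conductances $w_N$ on $G_N$, realized by $h$, such that $\|S_{w_N}\|_p\ge cN^{\vartheta-\alpha}$ for all large $N$ and all $1\le p\le\infty$.*

## 5 Conclusion

On square grids, the size-independent error bound for implicit flow networks extends from $p=2$ to precisely the exponents with $|1-2/p|<1/\sqrt\kappa$. The slope ratio of a learned flow function therefore determines the norms in which the layer is stable, in addition to the speed of its forward pass.

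These results have limitations. The lower bounds use worst-case supplies, and Theorem 2.3 allows any initial flow, while the algorithm in [1] starts at $B^\dagger u$. The lower bounds also use differentiability of $h$ and our orientation of the grid, although orientation is immaterial for odd $h$. We have not determined the exact growth exponent in (2), or whether the unmodified iteration (1) converges at a size-independent rate throughout the stable range. Our upper bound relies on planar analysis and does not cover three-dimensional grids.

# A Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $p$. Appendices A.3–A.6 do not use A.1 or A.2.

## A.1 Proof of Theorem 2.2

Statement 1 follows from Theorems 3.1 and 3.2. Comparing norms on $\mathbb R^m$ gives

$$C_p(N)\le m^{|1/p-1/s|}\,C_s(N),\qquad 1\le p,s\le\infty.\tag{4}$$

Let $s$ lie in the stable interval and approach the endpoint on the same side of $2$ as $p$. Since $m\le2N^2$, this proves the upper bounds in statements 2 and 3.

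The projection $\Pi$ equals $S_w$ for unit conductances. Applying Theorem 3.2 with a value of $K$ close to one gives

$$\sup_N\big(\|\Pi\|_p+\|P\|_p\big)<\infty,\qquad 1<p<\infty.\tag{5}$$

For these $p$, statement 3 of Theorem 3.1 yields $\|S_w\|_p\le C(1+C_p(N))$ whenever $w$ is realized by $h$. The lower bounds now follow from Theorems 4.1 and 4.2, using the conjugate exponent when $p<2$.

Finally, let $p\in\{1,\infty\}$. Exchange $p$ and $s$ in (4) and let $s\to p$ within $(1,\infty)$. This gives $C_p(N)\ge N^{1-\alpha-o(1)}$, and we may take $\gamma=1-\alpha>0$.

## A.2 Proof of Theorem 2.3

To prove statement 1, note that $T$ is Lipschitz in $\ell_p$ with constant $A=1+\sup_N\|P\|_p\ge2$. With $k=k_p(N)$,

$$\tfrac12\|f-\mathrm{FN}(Bf)\|_p\le\|f-T^k(f)\|_p\le(1+A+\dots+A^{k-1})\|f-T(f)\|_p .$$

Hence $R_p(N)\le2A^k$, and Theorem 2.2 gives both lower bounds. Conversely, $k$ steps multiply the $\ell_p$ error by at most $\sqrt m\,(1-1/\kappa)^k$, so $k_p(N)=O(\log N)$.

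To prove statement 2, define

$$\Phi_t(f)=P\big((1-t)f+t\,h^{-1}(f)\big),\qquad 0\le t\le1 .$$

The scalar map inside the parentheses has slopes in $[1/K,K]$. By Theorem 3.2 and statement 1 of Theorem 3.1, there is a constant $C_1$ such that

$$\|f-f'\|_p\le C_1\|\Phi_t(f)-\Phi_t(f')\|_p\qquad\text{whenever } Bf=Bf'.\tag{6}$$

Also, $\Phi_t-\Phi_s$ has Lipschitz constant at most $KA|t-s|$. Fix an integer $n\ge5C_1KA$.

For $t=0,\frac1n,\dots,1$, we construct a routine that takes $f$ and $b\in\ker(B)$ and returns $f'$ with $Bf'=Bf$ and $\|\Phi_t(f')-b\|_p\le\frac14\|\Phi_t(f)-b\|_p$. For $t=0$, return $f-Pf+b$.

Given the routine for $s=t-\frac1n$, call it with $f$ and $b'=b-(\Phi_t-\Phi_s)(f)$. Let $\rho=\|\Phi_t(f)-b\|_p=\|\Phi_s(f)-b'\|_p$. By (6), the result satisfies $\|f'-f\|_p\le\frac54C_1\rho$, and so

$$\|\Phi_t(f')-b\|_p\le\frac\rho4+\frac{KA}{n}\cdot\frac54C_1\rho\le\frac\rho2 .$$

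Performing this step twice defines the routine for $t$.

The routine for $t=1$ uses $O(2^n)$ applications of $P$ and $h^{-1}$, independently of $N$. We call it repeatedly with $b=0$. Since $\Phi_1$ is $KA$-Lipschitz and vanishes at the equilibrium, (6) shows that $j$ calls multiply the error by at most $C_1KA\,4^{-j}$.

## A.3 Proof of Theorem 3.1

For statement 1, let $\rho=P[w]^{-1}g$ and $y=[w]^{-1}g-\rho\in\mathrm{Img}(B^\top)$. Then $[w]y-g=-[w]\rho$, so $y=-S_w[w]\rho$. The claim follows from $g=[w](y+\rho)$.

For statement 2, let $f^*=\mathrm{FN}(Bf)$ and $g=f-f^*\in\ker(B)$. The slope bounds give $h^{-1}(f)-h^{-1}(f^*)=[w]^{-1}g$ for some $w\in[1/K,K]^{\mathcal E}$. Since $Ph^{-1}(f^*)=0$, we have $P[w]^{-1}g=K(f-T(f))$, and statement 1 bounds $R_p(N)$.

Similarly, $\mathrm{FN}(u)-\mathrm{FN}(u')=[w]y$ for some such $w$ and some $y\in\mathrm{Img}(B^\top)$. This vector differs from $B^\dagger(u-u')$ by an element of $\ker(B)$. Thus $y=S_wB^\dagger(u-u')$, which bounds $L_p(N)$.

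For statement 3, let $w=h'(B^\top x^0)$, and decompose an arbitrary $z$ as in (3). Each $f^t=h(B^\top x^0+ty)$ is the equilibrium for the supplies $Bf^t$, so

$$\|f^t-f^0\|_p\le L_p(N)\|\Pi(f^t-f^0)\|_p .$$

Dividing by $t$ and letting $t\downarrow0$ gives $\|[w]y\|_p\le L_p(N)\|\Pi z\|_p$, which proves the first inequality.

Next apply the definition of $R_p(N)$ to $f^0+tg$, whose equilibrium is $f^0$. In the limit,

$$\|g\|_p\le\frac{R_p(N)}K\|P[w]^{-1}g\|_p=\frac{R_p(N)}K\|P[w]^{-1}z\|_p\le R_p(N)\|P\|_p\|z\|_p .$$

The second inequality follows from $y=[w]^{-1}(z+g)$.

## A.4 Proof of Theorem 3.2

By symmetry of $S_w$, we may assume $2\le p<p^*$. Fix $s=(p+p^*)/2$.

**Planar Results** Let $q=(K-1)/(K+1)$, so that $p^*=1+1/q$. For a complex-valued function $F$ on a planar domain, define

$$\operatorname{def}(DF)=\big(|\bar\partial F|-q|\partial F|\big)_+ .$$

This is a Lipschitz and positively homogeneous function of the Jacobian $DF$. A function $F\in W^{1,2}_{\rm loc}$ is *$K$-quasiregular* if $\operatorname{def}(DF)=0$ almost everywhere. In terms of the Frobenius norm, this is equivalent to

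$$|DF|^2\le(K+1/K)\det DF.\tag{7}$$

We use two published results, both valid for $2\le r<p^*$.

* **(A)** [8] Every $K$-quasiregular function lies in $W^{1,r}_{\rm loc}$.
* **(B)** [10] There is $C(K,r)$ such that $\|DF\|_{L^r}\le C(K,r)\|\bar\partial F-\mu\,\partial F\|_{L^r}$ for all compactly supported $F\in W^{1,r}(\mathbb C)$ and all measurable $\mu$ with $|\mu|\le q$.

Result (B) expresses the uniform invertibility of Beltrami operators on $L^r$. Choosing $\mu$ to minimize the right side pointwise gives

$$\|DF\|_{L^r}\le C(K,r)\,\|\operatorname{def}(DF)\|_{L^r}.\tag{8}$$

**Reduction to the Infinite Lattice** Consider finitely supported functions $x$ on the nodes and $\psi$ on the faces of $\mathbb Z^2$, and conductances in $[1/K,K]$. Let $y=\nabla x$ be the vector of head-minus-tail differences, and put $g=\nabla^\perp\psi$ and $z=[w]y-g$. We will prove that

$$\|y\|_p\le C\|z\|_p.\tag{9}$$

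To see that this suffices, take a decomposition (3) on $G_N$, with $y=B^\top x$ and $g=\nabla^\perp\psi$. Reflect $x$ and $w$ evenly, and $\psi$ oddly, across the lines $\xi_i\in\frac12+N\mathbb Z$ for $i=1,2$. Faces centered on these lines have $\psi=0$. Edges that cross them have $y=g=0$, and we give them conductance one. On every reflected copy of the grid, $|y|$ and $|z|$ repeat their original values.

Now set $x$ and $\psi$ to zero outside a square of $\ell^2$ copies. For fixed data on $G_N$, the boundary contributes $O(\ell)$ to the $p$th powers of the norms in (9). Dividing by $\ell^2$ and letting $\ell\to\infty$ gives (9) on $G_N$.

**Rescaling** Inequality (9) is unchanged if we use the lattice $\epsilon\mathbb Z^2$, divide all differences by $\epsilon$, and give each edge mass $\epsilon^2$. We do so, for a value $\epsilon=1/n\le1/10$ to be chosen. Let $\|y\|_{2,A}$ be the resulting norm over edges with midpoints in $A$. Let $\tilde F=\tilde x+\mathrm i\tilde\psi$, where $\tilde x$ and $\tilde\psi$ interpolate bilinearly between nodes and between face centers, respectively.

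Tile the plane by half-open unit squares $Q$ with integer corners, and write $tQ$ for concentric dilates. Set

$$E_Q=\|y\|_{2,5Q}+\|g\|_{2,5Q},\qquad Z_Q=\|z\|_{2,5Q}.$$

Each partial derivative of $\tilde x$ or $\tilde\psi$ is, up to sign, a convex combination of two nearby entries of $y$ or $g$. Hence $\|D\tilde F\|_{L^2(4Q)}\le CE_Q$.

**Lemma A.1** (Local Approximation). *There is $C_0=C_0(K,p)$ with the following property. For every $\delta>0$, there is $\epsilon=1/n\le1/10$ such that, for all data $(x,\psi,w)$ on $\epsilon\mathbb Z^2$ and every tile $Q$, some $K$-quasiregular $F_Q$ on the interior of $4Q$ satisfies*

$$\|DF_Q\|_{L^s(2Q)}\le C_0E_Q,\qquad \|F_Q-\tilde F\|_{L^p(4Q)}\le\delta E_Q+Z_Q/\epsilon.\tag{10}$$

*Proof.* We specify $C_0$ at the end. Suppose that for some $\delta$ there is a counterexample for every $n\ge10$. By translation, all of them use the same tile. We have $E_Q>0$, since otherwise $\tilde F$ is constant on $4Q$ and serves as $F_Q$. The statement is local, so we may scale and subtract constants to make $E_Q=1$ and to give $\tilde F_n$ mean zero on $4Q$.

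Then $\|\tilde F_n\|_{W^{1,2}(4Q)}\le C$. By the Rellich–Kondrachov theorem, a subsequence converges weakly in $W^{1,2}(4Q)$ and strongly in $L^p(4Q)$ to some $F=X+\mathrm i\Psi$. The choice $F_Q=0$ must violate (10), so $Z_Q\le C/n\to0$.

We claim that $F$ is $K$-quasiregular. For an edge vector $v$, define a planar field $\hat v$ as follows. If $e$ has direction $i$, then $\hat v_i=v_e$ on the square of side $\epsilon$ centered at the midpoint of $e$. The components of $\nabla\tilde x_n$ and $\nabla^\perp\tilde\psi_n$ are averages of those of $\hat y_n$ and $\hat g_n$ over segments of length $\epsilon$. Therefore $\hat y_n\rightharpoonup\nabla X$ and $\hat g_n\rightharpoonup\nabla^\perp\Psi$ in $L^2(4Q)$, while $\hat z_n\to0$ strongly.

Since $1+w_e^2\le(K+1/K)w_e$ and $[w]y=g+z$, we have pointwise

$$|\hat y_n|^2+|\hat g_n+\hat z_n|^2\le(K+1/K)\,\hat y_n\cdot(\hat g_n+\hat z_n).\tag{11}$$

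Let $\varphi\ge0$ be smooth and compactly supported in the interior of $4Q$. The circulation $g$ is orthogonal to $\nabla(\varphi x)$. With bars denoting averages over the two endpoints of an edge,

$$\nabla(\varphi x)_e=\bar\varphi_e\,y_e+\bar x_e\,(\nabla\varphi)_e .$$

The step functions formed from $\bar x_e$ differ from $\tilde x_n$ by $O(\epsilon)$ in $L^2(4Q)$. Consequently,

$$\int\varphi\,\hat y_n\cdot\hat g_n=-\int\tilde x_n\nabla\varphi\cdot\hat g_n+o(1)\ \longrightarrow\ -\int X\,\nabla\varphi\cdot\nabla^\perp\Psi=\int\varphi\det DF .$$

Integrate (11) against $\varphi$ and use weak lower semicontinuity on the left. As $\varphi$ is arbitrary, we obtain (7), which proves the claim.

By (A), we may apply (8) with $r=s$ to $\chi F$, where $\chi$ is a fixed nonnegative cutoff that equals one on $2Q$ and is supported in $3Q$. With the Sobolev inequality, this gives

$$\|DF\|_{L^s(2Q)}\le C\|F\|_{L^s(4Q)}\le C\|F\|_{W^{1,2}(4Q)}\le C_0,$$

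where $C_0$ depends only on $K$ and $p$. Thus $F_Q=F$ satisfies (10) for large $n$ in the subsequence, a contradiction. ∎

**Joining the Pieces** Let $E$ and $Z$ be the $\ell_p$ norms of the sequences $(E_Q)$ and $(Z_Q)$. Both are finite. Fix $\eta\in(0,\frac14)$ and $\delta>0$, and take $\epsilon$ from Lemma A.1. Until these parameters are chosen, constants $C$ are independent of them.

Convolve the indicator of each tile with a mollifier of radius $\eta$. This gives a partition of unity $(\chi_Q)$, with $\chi_Q$ supported in $2Q$ and $|\nabla\chi_Q|\le C/\eta$. Define $F=\sum_Q\chi_QF_Q$. By (10), $F_Q=0$ for distant tiles, so $F\in W^{1,p}$ has compact support. Since $\sum_Q\nabla\chi_Q=0$,

$$DF=\sum_Q\chi_Q\,DF_Q+\sum_Q(F_Q-\tilde F)\otimes\nabla\chi_Q .$$

At points farther than $\eta$ from all tile boundaries, the first sum is a single $DF_Q$ and has zero defect. The remaining points occupy an area of at most $C\eta$ in each $2Q$. On them, Hölder's inequality bounds the $L^p$ norm of $DF_Q$ by $C\eta^{1/p-1/s}E_Q$. The supports have bounded overlap, so (8) and (10) give

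$$\|DF\|_{L^p}+\|F-\tilde F\|_{L^p}\le C\eta^{1/p-1/s}E+\frac C\eta\Big(\delta E+\frac Z\epsilon\Big).\tag{12}$$

**Returning to the Lattice** For every constant $b$, we have the discrete Caccioppoli inequality

$$\|y\|_{2,Q}\le C\|\tilde x-b\|_{L^2(4Q)}+CZ_Q.\tag{13}$$

To verify it, take a fixed smooth cutoff $0\le\varphi\le1$ that equals one on $2Q$ and is supported in $3Q$. Put

$$A^2=\epsilon^2\sum_e\overline{\varphi^2}_e\,y_e^2,\qquad H^2=\epsilon^2\sum_e(\bar x_e-b)^2(\nabla\varphi)_e^2 .$$

The circulation $[w]y-z$ is orthogonal to the gradient of $\varphi^2(x-b)$, whose entries are $\overline{\varphi^2}_e\,y_e+2(\bar x_e-b)\bar\varphi_e(\nabla\varphi)_e$. Since $\bar\varphi_e^{\,2}\le\overline{\varphi^2}_e\le1$, the Cauchy–Schwarz inequality gives

$$A^2/K\le2KAH+Z_QA+2Z_QH .$$

Thus $A\le C(H+Z_Q)$. Equivalence of norms for bilinear functions on a cell gives $H\le C\|\tilde x-b\|_{L^2(4Q)}$, which proves (13).

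Now let $b$ be the mean of $\operatorname{Re}F$ on $4Q$. By (13) and the Poincaré inequality,

$$\|y\|_{2,Q}\le C\big(\|DF\|_{L^p(4Q)}+\|F-\tilde F\|_{L^p(4Q)}+Z_Q\big).$$

We have $|g_e|\le K|y_e|+|z_e|$, and $5Q$ is a union of 25 tiles. Summing $p$th powers and using (12) therefore gives

$$E\le C\Big(\eta^{1/p-1/s}+\frac\delta\eta\Big)E+\frac{C}{\eta\epsilon}Z .$$

Choose $\eta$, and then $\delta$, so that the coefficient of $E$ on the right is at most $\frac12$. This fixes $\epsilon$ in terms of $K$ and $p$, and yields $E\le CZ$. In the rescaled norms, $\|y\|_p\le\epsilon^{2/p-1}E$ because $p\ge2$, and $Z\le C\|z\|_p$ by Hölder's inequality. This proves (9).

## A.5 Proof of Theorem 4.1

For a $2\times2$ matrix $A$, define

$$Y(A)=(A_{11}+A_{21},\ A_{12}+A_{22}),\qquad J(A)=(A_{22}-A_{12},\ A_{11}-A_{21}).$$

For a planar map $W=(U,V)$, we then have $Y(DW)=\nabla(U+V)$ and $J(DW)=\nabla^\perp(V-U)$. Let $\mathcal O$ be the open set of matrices with

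$$Y_1>1/K,\qquad Y_2>0,\qquad 1/K<J_i/Y_i<K\quad(i=1,2).$$

It is preserved under multiplication by scalars $\lambda\ge1$. It contains $\mathrm{diag}(a,b)$ whenever $a>1/K$ and $1/K<b/a<K$.

**Lemma A.2** (One Generation). *Let $1<\lambda<K$ and*

$$0<\tau<\tau^*(\lambda)=\frac{K-\lambda}{\lambda(K\lambda-1)} .$$

*There is a smooth map $W$ on $[0,1]^2$, equal to the identity near the boundary, such that $DW\in\mathcal O$ everywhere and $DW=\lambda I$ on finitely many disjoint closed axis-parallel squares of total area $\tau$.*

*Proof.* We first describe a splitting step. Suppose that $DW=\mathrm{diag}(a,b)$ on a rectangle, that $a_-<a<a_+$, and that $\mathrm{diag}(t,b)\in\mathcal O$ for all $t\in[a_-,a_+]$. Let $\theta=(a-a_-)/(a_+-a_-)$.

Choose a smooth 1-periodic function $\varphi$ such that $a+\varphi'$ takes values in $[a_-,a_+]$ and equals $a_+$ on an interval of length close to $\theta$. Choose a cutoff $0\le\chi\le1$, supported inside the rectangle and equal to one on a subrectangle of nearly full area. Add $\chi(\xi)\varphi(j\xi_1)/j$ to $U$.

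The new Jacobian is $\mathrm{diag}(a+\chi\varphi'(j\xi_1),b)+O(1/j)$, which lies in $\mathcal O$ for large $j$. It equals $\mathrm{diag}(a_+,b)$ on finitely many rectangles that fill a fraction of the original arbitrarily close to $\theta$. The same step applies to $b$, with $V$ and $\xi_2$ in place of $U$ and $\xi_1$.

Start from the identity, and split $a=1$ with $a_+=\lambda$ and $a_-$ slightly above $1/K$. On each resulting rectangle where $DW=\mathrm{diag}(\lambda,1)$, split $b=1$ with $b_+=\lambda$ and $b_-$ slightly above $\lambda/K$. We obtain $DW=\lambda I$ on rectangles of total area arbitrarily close to

$$\frac{1-1/K}{\lambda-1/K}\cdot\frac{1-\lambda/K}{\lambda-\lambda/K}=\tau^*(\lambda).$$

Choose the squares inside these rectangles. ∎

**Nesting** Let $W_0$ be the identity. Define $W_{n+1}=W$ outside the squares of Lemma A.2, and on each square $\xi^0+r[0,1]^2$ define

$$W_{n+1}(\xi)=W(\xi^0)+\lambda r\,W_n\big((\xi-\xi^0)/r\big).$$

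By induction, $W_n$ is smooth, equals the identity near the boundary, and has its Jacobian in $\mathcal O$. Write $Y$ and $J$ for the fields associated with $DW_n$, and put $\omega_i=J_i/Y_i\in(1/K,K)$.

One rescaling multiplies first derivatives by $\lambda$, second derivatives by $\lambda/r$, and $\nabla\omega_i$ by $1/r$. Hence there is $\Lambda\ge2$, depending only on $W$, such that $|DW_n|$, $|D^2W_n|$, and $|\nabla\omega_i|$ are at most $M=\Lambda^n$ for $n\ge1$. The moments $I_n=\int_{[0,1]^2}Y_1^p$ satisfy

$$I_0=1,\qquad I_{n+1}\ge(1-\tau)K^{-p}+\tau\lambda^pI_n.\tag{14}$$

**Sampling** Let $N\ge M^{2p}$. Place the nodes and face centers of $G_N$ in the unit square by the map $v\mapsto(v-(\frac12,\frac12))/N$. With $W_n=(U,V)$, let $x$ be the samples of $N(U+V)$ at nodes, and let $\psi$ be the samples of $N(V-U+\xi_1-\xi_2)$ at face centers.

The latter function vanishes on the boundary of the square, so $g=\nabla^\perp\psi\in\ker(B)$. Let $y=B^\top x$. For an edge with direction $i$ and midpoint $\xi_e$,

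$$y_e=Y_i(\xi_e)+O(M/N),\qquad g_e=J_i(\xi_e)-1+O(M/N).$$

Here and below, implied constants depend only on $K$ and $p$. The squares of side $1/N$ centered at the midpoints of horizontal edges cover all but an area $1/N$ of the unit square. Therefore

$$N^{-2/p}\|y\|_p\ge I_n^{1/p}-C .$$

**Realization** Partition the nodes into rectangular blocks of side at most $\lceil\sqrt N\rceil$, so that $O(N^{3/2})$ edges join different blocks. In each block, pick the position $\xi^*$ of one node. By Darboux's theorem, $h'$ attains every value in $(1/K,K)$, so there are $t_1,t_2$ with $h'(t_i)=\omega_i(\xi^*)$. Set $x^0_v=t_1v_1+t_2v_2$ on the block, and let $w=h'(B^\top x^0)$.

Inside a block, $w_e=\omega_i(\xi_e)+O(M/\sqrt N)$. The vector $z=[w]y-g$ then satisfies $z_e=1+O(M^2/\sqrt N)=O(1)$. Between blocks, we still have $w_e\in[1/K,K]$, so $z_e=O(M)$. Thus

$$N^{-2}\|z\|_p^p\le C+CM^p/\sqrt N\le C .$$

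Since $y=S_wz$, we have found realized conductances with

$$\|S_w\|_p\ge c\,I_n^{1/p}-C\qquad\text{for every } N\ge\Lambda^{2pn}.\tag{15}$$

**Choice of Parameters** The function $\tau^*$ has value $1$ and derivative $-2K/(K-1)=-p^*$ at $\lambda=1$. For small $t>0$, take $\lambda=1+t$ and $\tau=\tau^*(\lambda)-t^2$. Then

$$1-\tau=p^*t+O(t^2),\qquad \tau\lambda^p=1+(p-p^*)t+O(t^2).$$

If $p>p^*$, fix $t$ so that $\tau\lambda^p>1$. By (14), $I_n\ge(\tau\lambda^p)^n$. Taking $n=\lfloor\log N/(2p\log\Lambda)\rfloor$ in (15) gives polynomial growth.

If $p=p^*$, then $\tau\lambda^p\ge1-Ct^2$, and (14) gives $\liminf_nI_n\ge c/t$. By (15), every sufficiently large grid has realized conductances with $\|S_w\|_p\ge ct^{-1/p}-C$. The constants are independent of $t$, which is arbitrarily small. Hence $w_N$ can be chosen with $\|S_{w_N}\|_p\to\infty$.

## A.6 Proof of Theorem 4.2

In this proof, constants depend only on $K$. Use polar coordinates $(r,\theta)$ about the point $(\lfloor N/2\rfloor+\frac14)(1,1)$, which is at distance at least $\frac14$ from all nodes and face centers. For $j=0,1,2,3$, quadrant $j$ has bisector $\theta_j=\pi/4+j\pi/2$. Let $\sigma=K$ in the even quadrants and $\sigma=1/K$ in the odd ones. In quadrant $j$, define real functions $X$ and $\Psi$ by

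$$\sqrt\sigma\,X+\mathrm i\,\Psi/\sqrt\sigma=(-\mathrm i)^j\,r^{-\alpha}\exp\big(-\mathrm i\alpha(\theta-\theta_j)\big).$$

The right side is holomorphic, so $\sigma\nabla X=\nabla^\perp\Psi$.

Let $\beta=\alpha\pi/4$, so that $\tan\beta=1/K$. On the ray between quadrants 0 and 1, the two values of $r^\alpha(X,\Psi)$ are

$$\big(K^{-1/2}\cos\beta,\ -K^{1/2}\sin\beta\big)\qquad\text{and}\qquad\big(K^{1/2}\sin\beta,\ -K^{-1/2}\cos\beta\big),$$

and these agree. On the next ray, the same two pairs occur with their first entries negated. The other two rays follow because a rotation by $\pi$ negates both functions. Hence $X$ and $\Psi$ are continuous for $r>0$. Within each quadrant, their derivatives of order $\ell\le2$ are $O(r^{-\alpha-\ell})$, and $|\nabla X|\ge cr^{-\alpha-1}$.

Choose $x^0$ to be affine on each quadrant, with slopes at which $h'$ is within $1/N$ of $\sigma$, and let $w=h'(B^\top x^0)$. Let $x$ sample $X$ at nodes. Let $\psi$ sample $\chi\Psi$ at face centers, where $\chi=1$ for $r\le N/8$, $\chi=0$ for $r\ge N/4$, and $|\nabla\chi|\le C/N$. Put $y=B^\top x$ and $z=[w]y-\nabla^\perp\psi$, so that $S_wz=y$ for large $N$.

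Split $z=z^{\rm in}+z^{\rm out}$ according to whether the midpoint of an edge has $r\le N/9$. The inner entries are $O((1+r)^{-\alpha-1})$ within distance 2 of the axes, and $O(r^{-\alpha-2})$ elsewhere. The outer entries are $O(N^{-\alpha-1})$. Therefore

$$\|z^{\rm in}\|_1\le C,\qquad \|S_wz^{\rm out}\|_2\le K\|z^{\rm out}\|_2\le CN^{-\alpha}.$$

Fix a small $\delta>0$, and consider the $O(\delta^2N^2)$ edges with $r\le\delta N$. For large $N$, the sum of $|y_e|$ over these edges is at least $c(\delta N)^{1-\alpha}$. By the Cauchy–Schwarz inequality, the corresponding sum for $S_wz^{\rm out}$ is at most $C\delta N^{1-\alpha}$. Since $\alpha>0$, a sufficiently small $\delta$ gives

$$\|S_wz^{\rm in}\|_1\ge cN^{1-\alpha}.$$

For $1\le p\le2$, it follows that

$$\|S_w\|_p\ge\frac{m^{1/p-1}\|S_wz^{\rm in}\|_1}{\|z^{\rm in}\|_1}\ge cN^{2/p-1-\alpha}=cN^{\vartheta-\alpha}.$$

The case $p>2$ follows from the symmetry of $S_w$.
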